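# A Short Proof Using Matrix Similarity of the Error Bound for Scale Correction in Hyperspectral Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Illumination and topography multiply each pixel of a hyperspectral image by an unknown factor. Sumanasekara et al. remove these factors by a perspective projection, and prove that the hyperplane minimizing the expected squared correction has error of order $N^{-1/2}$ for $N$ pixels. This paper gives a shorter proof of their bound. Changing the hyperplane replaces one fixed matrix by a similar matrix, and the bound follows because similar matrices have squares of equal trace. This observation replaces the covariance calculation and both variance estimates of the original proof. It needs no additional assumption and gives a constant that is at least as good. The same representation also yields a bound for spatially correlated scaling factors.

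## I. Introduction

Hyperspectral unmixing expresses each pixel as a mixture of a few material spectra, called endmembers. Under the Linear Mixture Model (LMM) the mixing proportions sum to one, so the pixels lie on a hyperplane [2]. Uneven illumination moves each pixel off this hyperplane along its ray from the origin. Perspective projection moves it back, provided that the normal of the hyperplane is known.

Sumanasekara et al. [1] select the normal for which the projection moves the pixels least. Their main theorem, Equation (17) of [1], bounds the error of the normal that minimizes the expected squared displacement. They prove it by computing and estimating several moments of the individual projection factors.

These computations can be avoided by treating all pixels together. The contributions of this paper are:

1. A short, self-contained proof of the theorem in a slightly stronger form. The whole argument is Appendix A.
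2. Two supplements, which that proof does not use: bounds on the angular error and the random pixel error, and a bound for correlated scaling factors.

Table I lists the symbols.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N,\ K$ | Numbers of pixels and endmembers |
| $\mathbf y_i^*,\ \mathbf y_i,\ \hat{\mathbf y}_i$ | Unscaled, observed and corrected pixel |
| $\mu_i,\ \sigma_i$ | Scaling factor and its standard deviation |
| $\mathbf n^*,\ \mathbf n$ | True and candidate unit normal |
| $r_i=\lVert\mathbf y_i^*\rVert$ | Length of an unscaled pixel |
| $s_i=\mathbf n^T\mathbf y_i^*$ | Its height along $\mathbf n$ |
| $R,\ S,\ \Sigma$ | Diagonal $N\times N$ matrices with entries $r_i,\ s_i,\ \sigma_i$ |
| $P=I-\frac1N\mathbf 1\mathbf 1^T$ | Matrix that subtracts the average |
| $\langle x\rangle=\frac1N\sum_i x_i$ | Average over the pixels |
| $\lVert X\rVert_F^2=\sum_{i,j}X_{ij}^2$ | Squared Frobenius norm |

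## II. Related Work

### A. Perspective Projection and Its Error Analysis

Perspective projection is a standard step in geometric unmixing. It is surveyed in [2] and used in Vertex Component Analysis [3]. Singh and Hoff [4] also study multiplicative errors, but theirs vary from band to band and their aim is inference on abundances.

The closest work is [1], whose Appendix C contains the only earlier proof of the bound that we know. The model, the objective and the theorem come from that paper. So do two steps that we retain: separating bias from variance, and comparing the minimizer with the true normal.

### B. Matrix Balancing and Linear Estimators

The matrix facts used below are classical. The inequality $\operatorname{tr}(X^2)\le\|X\|_F^2$ is an elementary relative of Schur's inequality [5], and the gap in it is analogous to Henrici's departure from normality [6]. Reducing a Frobenius norm by a diagonal similarity is Osborne's balancing problem [7].

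In statistics, the benefit of symmetry for linear estimators appears in work of Cohen [8] and Milanfar [9]. The relation between residual error and true error used in Corollary 2 is familiar from Mallows [10] and from self-supervised denoising [11]. Our contribution is to recognize that the choice of normal in [1] acts as a diagonal similarity. The proofs do not rely on any cited result.

## III. Methodology

### A. Problem Setup

We use the noise-free, dimensionally reduced model in which [1] proves its theorem:

$$
\mathbf y_i=\mu_i\mathbf y_i^*,\qquad \mathbf y_i^*=M\mathbf a_i,\qquad \mathbf 1^T\mathbf a_i=1,\qquad i=1,\dots,N.
$$

The endmember matrix $M\in\mathbb R^{K\times K}$ is invertible, and the abundance vectors $\mathbf a_i$ are fixed. The true normal $\mathbf n^*$ is the unit vector along $M^{-T}\mathbf 1$. Since $(M^{-T}\mathbf 1)^TM\mathbf a_i=1$, all unscaled pixels have the same nonzero height along $\mathbf n^*$.

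The factors $\mu_i>0$ are random, with mean $1$ and finite standard deviations $\sigma_i$. We write $\sigma_{\min}$ and $\sigma_{\max}$ for the smallest and largest $\sigma_i$. In [1] the factors are independent, whereas we only need them to be uncorrelated. As in Appendix C of [1], their sample average $\langle\mu\rangle$ is left random.

The correction moves each pixel along its line through the origin to the hyperplane with normal $\mathbf n$ through the mean pixel:

$$
\hat{\mathbf y}_i=\frac{\mathbf n^T\langle\mathbf y\rangle}{\mathbf n^T\mathbf y_i}\,\mathbf y_i=\frac{\langle s\mu\rangle}{s_i}\,\mathbf y_i^*. \tag{1}
$$

This is defined when every $s_i$ is nonzero, and we call such a unit vector $\mathbf n$ *admissible*. The signs of the $s_i$ are unrestricted. The objective and the error of [1] are

$$
\zeta(\mathbf n)=\mathrm E\sum_{i=1}^N\|\mathbf y_i-\hat{\mathbf y}_i\|^2,\qquad
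\delta_i=\|\mathbf y_i^*-\mathrm E\hat{\mathbf y}_i\|,\qquad
\delta_{\rm rms}^2=\langle\delta^2\rangle .
$$

Thus $\delta_i$ is the distance, along the line of pixel $i$, between the true hyperplane and the hyperplane with normal $\mathbf n$ through $\langle\mathbf y^*\rangle$. In the notation of [1], the projection factor is $\Gamma_i=\langle s\mu\rangle/s_i$ and $\delta_i=|\mathrm E\Gamma_i-1|\,\|\mathbf y_i^*\|$.

### B. Motivation

The displacement $\mathbf y_i-\hat{\mathbf y}_i$ arises from the scaling factors in three steps: convert them to heights, subtract the average height, and convert back. The resulting matrix is $S^{-1}PS$, so the normal enters only through a similarity.

A wrong normal introduces bias, so it can be preferred to $\mathbf n^*$ only if it saves variance. That variance is the squared norm of a matrix, and a similarity can lower it by no more than the asymmetry of the matrix. The constant $B$ below is this asymmetry.

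### C. Error in Estimating $\mathbf n^*$

**Theorem 1.** *Let $\hat{\mathbf n}$ minimize $\zeta$, or more generally let it be any admissible normal with $\zeta(\hat{\mathbf n})\le\zeta(\mathbf n^*)$. Then its errors satisfy*

$$
\sum_{i=1}^N\delta_i^2\;\le\;B:=\langle\sigma^2\rangle\langle r^2\rangle-\langle\sigma r\rangle^2. \tag{2}
$$

*In particular,*

$$
\frac{\delta_{\rm rms}}{\sqrt{\langle r^2\rangle}}\;\le\;\sqrt{\frac{\sigma_{\max}^2-\sigma_{\min}^2\,\langle r\rangle^2/\langle r^2\rangle}{N}}. \tag{3}
$$

Inequality (3) is exactly Equation (17) of [1]. The proof is in Appendix A.

### D. Other Error Measures and Correlated Scaling

The next two statements are proved in Appendices B and C.

**Corollary 2.** *Let $\hat{\mathbf n}$ be as in Theorem 1, with $K\ge2$, and let $\theta$ be its angle with $\mathbf n^*$. Let $\lambda$ be the second smallest eigenvalue of*

$$
Q=\frac1N\sum_i(\mathbf y_i^*-\langle\mathbf y^*\rangle)(\mathbf y_i^*-\langle\mathbf y^*\rangle)^T.
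$$

*Then*

$$
\lambda\sin^2\theta\le\frac BN,\qquad
\mathrm E\big\langle\|\hat{\mathbf y}-\mathbf y^*\|^2\big\rangle\le\frac{\langle\sigma^2\rangle\langle r^2\rangle}{N}. \tag{4}
$$

**Proposition 3.** *Suppose instead that the $\mu_i$ have mean $1$ and an arbitrary covariance matrix $C$, with largest eigenvalue $\lambda_{\max}(C)$. Every admissible $\hat{\mathbf n}$ with $\zeta(\hat{\mathbf n})\le\zeta(\mathbf n^*)$ satisfies*

$$
\delta_{\rm rms}^2\le\frac{2\,\lambda_{\max}(C)\,\max_i r_i^2}{N}.
$$

## IV. Examples

### A. Unequal Pixel Lengths

Take $N=K=2$, $\mathbf y_1^*=(1,0)^T$, $\mathbf y_2^*=(0,2)^T$ and $\sigma_1=\sigma_2=\sigma>0$. With $t=s_2/s_1$, Equation (1) gives

$$
\zeta=\frac{(t-1)^2}{4}+\Big(\frac1t-1\Big)^2+\sigma^2\Big(\frac54+\frac{t^2}{4}+\frac1{t^2}\Big).
$$

The first two terms are $\delta_1^2+\delta_2^2$. The true normal has $t=1$, where the derivative is $-3\sigma^2/2$, so it is not a minimizer. However, the last term can fall only from $5\sigma^2/2$ to $9\sigma^2/4$. The largest possible saving is $\sigma^2/4$, which equals $B$.

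### B. Equal Pixel Lengths

Take $M=I$, pure pixels, and $\sigma_i=\sigma>0$ for all $i$. Then every $r_i$ is $1$, and the right sides of (2) and (3) vanish. For $\hat{\mathbf n}$ as in Theorem 1, all $\delta_i$ are zero, so the heights $s_i$ are equal and $\hat{\mathbf y}_i=\langle\mu\rangle\mathbf y_i^*$. Hence

$$
\mathrm E\|\hat{\mathbf y}_i-\mathbf y_i^*\|^2=\sigma^2/N>0.
$$

The main text of [1] describes $\delta_{\rm rms}$ informally as a distance between corrected and unscaled pixels. This example shows that the definition in its Appendix C, which we use, cannot be replaced by the random distance $\|\hat{\mathbf y}_i-\mathbf y_i^*\|$. That distance obeys the second bound in (4), which is attained here.

## V. Discussion

The proof in [1] computes the mean and variance of each $\Gamma_i$ and its covariance with $\mu_i$. It uses the covariance to pass to an auxiliary objective. It then bounds the variances from above at $\mathbf n^*$ and from below at a general normal, where the heights are eliminated by Cauchy–Schwarz with reciprocal weights.

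Appendix A needs none of these moment formulas and no auxiliary objective. The heights cancel at once because the trace is invariant under similarity. Apart from the hypothesis on $\hat{\mathbf n}$, the only inequality behind (2) is that a sum of squares is nonnegative.

The constant $B$ could also be obtained by carrying the individual $\sigma_i$ through the calculation in [1]. Here it appears directly, and (8) shows that it vanishes exactly when $\sigma_i$ is proportional to $r_i$.

The synthetic experiments of [1] use spatially correlated factors, which its theorem excludes. Since $\lambda_{\max}(C)\le\max_i\sum_j|C_{ij}|$, Proposition 3 retains the rate $N^{-1/2}$ whenever these row sums and the pixel lengths stay bounded.

Like the theorem of [1], all results here concern the expected objective $\zeta$. The algorithm of [1] minimizes its counterpart computed from a single image, and we make no claim about that random minimizer.

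## VI. Conclusion

The error bound for scale correction follows from the fact that changing the projection normal is a matrix similarity. This gives a short proof of the full theorem and identifies the constant as the asymmetry of one matrix. A natural next step is a comparable guarantee for the single-image objective.

## Appendix

### A. Proof of the Error Bound (Theorem 1)

Put $W=RP\Sigma$, which does not depend on the normal, and let $\boldsymbol\mu=(\mu_1,\dots,\mu_N)^T$. For any admissible $\mathbf n$, Equation (1) gives

$$
\mathbf y_i-\hat{\mathbf y}_i=\frac{s_i\mu_i-\langle s\mu\rangle}{s_i}\,\mathbf y_i^*=e_i\,\frac{\mathbf y_i^*}{r_i},
\qquad\text{where }\ \mathbf e=RS^{-1}PS\boldsymbol\mu .
$$

Each $\mathbf y_i^*/r_i$ is a fixed unit vector and $\mathrm E\mathbf y_i=\mathbf y_i^*$, so $\zeta(\mathbf n)=\mathrm E\|\mathbf e\|^2$ and $\delta_i=|\mathrm Ee_i|$. Since $\boldsymbol\mu$ has covariance $\Sigma^2$, the variances of the $e_i$ sum to $\|RS^{-1}PS\Sigma\|_F^2$. Diagonal matrices commute, and therefore

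$$
\zeta(\mathbf n)=\sum_i\delta_i^2+\|S^{-1}WS\|_F^2. \tag{5}
$$

At $\mathbf n^*$ the matrix $S$ is a multiple of $I$. There $\mathrm E\mathbf e=RP\mathbf 1=\mathbf 0$, so $\zeta(\mathbf n^*)=\|W\|_F^2$.

Every real square matrix $X$ satisfies

$$
\|X\|_F^2-\operatorname{tr}(X^2)=\sum_{i<j}(X_{ij}-X_{ji})^2\ge0, \tag{6}
$$

and $\operatorname{tr}(X^2)$ is unchanged by similarity. Hence $\|S^{-1}WS\|_F^2\ge\operatorname{tr}(W^2)$, and (5) at $\hat{\mathbf n}$ yields

$$
\sum_i\delta_i^2+\operatorname{tr}(W^2)\;\le\;\zeta(\hat{\mathbf n})\;\le\;\zeta(\mathbf n^*)=\|W\|_F^2. \tag{7}
$$

The off-diagonal entries of $W$ are $W_{ij}=-r_i\sigma_j/N$. Applying (6) to $W$ and expanding the squares gives

$$
\sum_i\delta_i^2\le\frac1{N^2}\sum_{i<j}(r_i\sigma_j-r_j\sigma_i)^2=\langle\sigma^2\rangle\langle r^2\rangle-\langle\sigma r\rangle^2, \tag{8}
$$

which is (2). The right side is at most $\sigma_{\max}^2\langle r^2\rangle-\sigma_{\min}^2\langle r\rangle^2$. Dividing by $N\langle r^2\rangle$ and taking square roots gives (3). ∎

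### B. Proof of the Angular and Pixel Bounds (Corollary 2)

Since $\hat{\mathbf n}$ is a unit vector, $|s_i|\le r_i$. By (1),

$$
\delta_i=\frac{r_i}{|s_i|}\,|s_i-\langle s\rangle|\ge|s_i-\langle s\rangle|,
$$

so $\delta_{\rm rms}^2\ge\hat{\mathbf n}^TQ\hat{\mathbf n}$. The matrix $Q$ is positive semidefinite and $Q\mathbf n^*=\mathbf 0$, so $\hat{\mathbf n}^TQ\hat{\mathbf n}\ge\lambda\sin^2\theta$. The first bound now follows from (2).

For any admissible normal, the signed lengths of the vectors $\hat{\mathbf y}_i-\mathbf y_i^*$ are the entries of $R(\boldsymbol\mu-\mathbf 1)-\mathbf e$. The argument for (5) therefore gives

$$
\mathrm E\sum_i\|\hat{\mathbf y}_i-\mathbf y_i^*\|^2=\sum_i\delta_i^2+\|S^{-1}WS-R\Sigma\|_F^2. \tag{9}
$$

The matrices in (5) and (9) agree off the diagonal, and their diagonals do not depend on $\mathbf n$. Thus (9) differs from $\zeta(\mathbf n)$ by a constant, and it is no larger at $\hat{\mathbf n}$ than at $\mathbf n^*$. At $\mathbf n^*$ we have $\hat{\mathbf y}_i=\langle\mu\rangle\mathbf y_i^*$, so (9) equals

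$$
\operatorname{Var}[\langle\mu\rangle]\sum_ir_i^2=\langle\sigma^2\rangle\langle r^2\rangle.
$$

Dividing by $N$ gives the second bound. ∎

### C. Proof of the Bound for Correlated Scaling (Proposition 3)

The argument for (5) now gives

$$
\zeta(\mathbf n)=\sum_i\delta_i^2+\|X_{\mathbf n}\|_F^2,\qquad X_{\mathbf n}=RS^{-1}PSC^{1/2},
$$

and the $\delta_i$ still vanish at $\mathbf n^*$. Each $X_{\mathbf n}$ differs from $RC^{1/2}$ by a matrix of rank at most one. Hence $X_{\hat{\mathbf n}}-X_{\mathbf n^*}$ has rank at most two.

Choose an orthonormal basis $\mathbf v_1,\dots,\mathbf v_N$ with all but at most two vectors in the kernel of this difference. Then

$$
\sum_i\delta_i^2\le\|X_{\mathbf n^*}\|_F^2-\|X_{\hat{\mathbf n}}\|_F^2=\sum_k\big(\|X_{\mathbf n^*}\mathbf v_k\|^2-\|X_{\hat{\mathbf n}}\mathbf v_k\|^2\big).
$$

At most two terms are nonzero. Each is at most $\|RPC^{1/2}\mathbf v_k\|^2\le\lambda_{\max}(C)\max_ir_i^2$, because $P$ is an orthogonal projection. Dividing by $N$ completes the proof. ∎
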